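\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Weighted log-Sobolev inequalities on the plane:\\
a two-sided criterion and the matrix-valued form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For any probability measure on $\R^2$ and any locally square-integrable weight, we prove that the weighted log-Sobolev inequality implies its complete version, for matrix-valued functions of every size. The constant changes by an absolute factor. In the same generality, the log-Sobolev constant is comparable to the sum of two constants of linear spectral problems; one of them is a Hardy constant for a family of trimmed regions. Both results extend to finite reversible Markov chains on graphs that exclude a fixed minor. The criterion fails in every dimension $d\geq3$. In those dimensions we obtain the complete inequality with a loss logarithmic in $d$, in the unweighted case and under an exponential growth bound on the gradient of the potential.
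\end{abstract}

\noindent\textbf{Keywords:} entropy, weighted log-Sobolev inequality, complete log-Sobolev inequality, trimmed regions, planar graphs.

\noindent\textbf{MSC:} 39B62, 47D07, 60E15, 60J27.

\section{Introduction}

Let $\mu$ be a probability measure on $\R^d$, and let $W:\R^d\to\R^{d\times d}$ be a Borel function, called a \emph{weight}, with $\|W\|^2$ locally $\mu$-integrable. Denote by $\cA$ the class of smooth functions that are constant outside a compact set. The \emph{weighted log-Sobolev inequality} states that
\begin{equation}\label{LSI}
\Ent_\mu f^2\leq 2c\,\cE(f),\qquad \cE(f)=\int\|W\nabla f\|^2\,d\mu,\qquad f\in\cA,
\end{equation}
where $\Ent_\mu g=\int g\log g\,d\mu-(\int g\,d\mu)\log\int g\,d\mu$. Throughout, $c\in[0,\infty]$ is the least constant in \eqref{LSI}. If $\int\|W\|^2(1+\|x\|)^{-2}d\mu<\infty$, a cutoff shows that compactly supported $f$ give the same $c$.

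The inequality has a matrix-valued form. Let $F$ take values in the positive definite $n\times n$ matrices, with entries in $\cA+i\cA$. Put $\sigma=\int F\,d\mu$, $\partial^W_j=\sum_lW_{jl}\partial_l$, and
\[
\Ent_\mu F=\int\tr(F\log F)\,d\mu-\tr(\sigma\log\sigma),\qquad
\cI(F)=\sum_{j=1}^d\int\tr\bigl(\partial^W_jF\;\partial^W_j\log F\bigr)\,d\mu .
\]
The \emph{complete log-Sobolev inequality} \cite{GJL} states that
\begin{equation}\label{CLSI}
\Ent_\mu F\leq\frac{c_*}2\,\cI(F)\qquad\text{for all $n$ and all such $F$};
\end{equation}
again, $c_*$ denotes the least constant. Taking $F=f^2+\eps$ shows that $c\leq c_*$. Matrix entropy is used to prove concentration inequalities for random matrices \cite{CT,Er}. Inequality \eqref{CLSI} also expresses the decay of entropy in the presence of a quantum reference system.

We study two questions. The first is how to recognize that \eqref{LSI} holds. For $d=1$, this is answered by the Bobkov--G\"otze criterion \cite{BG}. Kulik and Tymoshkevych \cite{KT} bounded the entropy on $\R^d$ by means of an increasing family of \emph{trimmed regions}, derived a weighted inequality on the line, and raised the problem of treating $d>1$ in a similar way. The measure--capacity criterion (see \cite{BR,BGL}) is valid in any dimension, but it involves all subsets of $\R^d$ instead of a single family.

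The second question is whether \eqref{LSI} implies \eqref{CLSI}. The analogous implication for the Poincar\'e inequality is true \cite{HT}. For entropy, the usual scalar tools, such as the Rothaus lemma, fail for matrices \cite{GJLL}. Inequality \eqref{CLSI} is known under the Bakry--\'Emery condition \cite{LJL}. Gao, Junge, LaRacuente, and Li \cite{GJLL} bounded $c_*$ by a multiple of the $L_\infty$ mixing time, which requires a bounded heat kernel. For a finite reversible chain with invariant law $\pi$, they deduced that the scalar inequality implies the complete one with a loss of order $\log\log(1/\min\pi)$.

We answer both questions for $d=2$, with no further assumption on $\mu$ or $W$. In Section~\ref{s2} we associate two numbers with the pair $(\mu,W)$. The first is $\Theta=\sup_{k\geq1}\lambda_k^{-1}\log(k+1)$, where $\lambda_k$ are the eigenvalues of $\cE$. The second, $B$, is the constant in a quadratic Hardy inequality for one family of trimmed regions, built from the eigenfunctions. Our main result, Theorem~\ref{t3}, says that on the plane
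\begin{equation}\label{main}
C^{-1}(\Theta+B)\leq c\leq c_*\leq C(\Theta+B).
\end{equation}
Here and below, $C$ denotes an absolute constant. The criterion is not a closed formula, as it is on the line, but it replaces the nonlinear problem \eqref{LSI} by two linear ones.

The upper bound in \eqref{main} holds in every dimension. It follows from a general estimate of the matrix entropy, given in Section~\ref{s11}, and a trimming argument, given in Section~\ref{s2}. The lower bound is proved in Section~\ref{s3}, where we also treat Markov chains on graphs with an excluded minor. In Section~\ref{s4} we show that the lower bound fails for $d\geq3$. We also prove there that $c_*\leq Cc\log(2Ad)$ when $W$ is the identity and $\mu=e^{-V}dx$, where $A$ controls an exponential growth bound on $\nabla V$. We do not decide whether $c_*\leq Cc$ for arbitrary $\mu$ and $W$ when $d\geq3$.

\subsection{A resolvent bound for the matrix entropy}\label{s11}

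For matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm, $P_+$ is the positive part, and a scalar stands for that multiple of the identity. For a vector- or matrix-valued function, $\cE$ and $\Var_\mu$ are summed over orthonormal real coordinates. We say that such a function belongs to $\cA$ if these coordinates do.

We will use the following standard facts (see \cite{Bh}). Let $P$ be positive definite with eigenvalues $p_i$, and let $X$ be Hermitian. In an eigenbasis of $P$, the derivative of $P\mapsto\varphi(P)$ in the direction $X$ is
\begin{equation}\label{DK}
\bigl(D\varphi(P)[X]\bigr)_{ij}=\frac{\varphi(p_i)-\varphi(p_j)}{p_i-p_j}\,X_{ij},
\end{equation}
where the quotient means $\varphi'(p_i)$ if $p_i=p_j$. The second derivative of $\tr(P\log P)$ in the direction $X$ is
\[
\gamma_P(X)=\tr\bigl(X\,D\log(P)[X]\bigr)=\int_0^\infty\tr\bigl[\bigl((P+t)^{-1}X\bigr)^2\bigr]\,dt .
\]
As a function of $P$, it is nonincreasing in the matrix order and homogeneous of degree $-1$. In this notation, $\cI(F)=\sum_j\int\gamma_F(\partial_j^WF)\,d\mu$.

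We measure the part of $F$ that lies far above its mean $\sigma$ by
\[
R(u)=\int\tr(F-u\sigma)_+\,d\mu,\qquad u\geq1 .
\]

\begin{thm}\label{t1}
{\rm(a)} For every bounded positive semidefinite $F$,
\[
\Ent_\mu F\leq\tr\sigma+\int_1^\infty R(u)\,\frac{du}u .
\]
{\rm(b)} Assume that $\Var_\mu f\leq c_P\,\cE(f)$ for $f\in\cA$. Then, for every positive definite $F\in\cA$,
\[
\Ent_\mu F\leq96\,c_P\,\cI(F)+18\int_3^\infty R(u)\,\frac{du}u .
\]
\end{thm}

Part (a) also follows from Frenkel's integral formula \cite{Fr}. The matrices $M_t$ below are close to those in the trace formulas of \cite{LHC}, and the comparison of entropies through the monotonicity of $\gamma$ follows \cite{GR}. Part (b) has no additive defect, and it will take the place of the Rothaus lemma.

\begin{proof}
Let $G$ be bounded and uniformly positive definite, with mean $\sigma$. Put
\[
M_t=(\sigma+t)^{-1/2}(G+t)(\sigma+t)^{-1/2},\qquad h(b)=b-1-\log b .
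\]
Since $\int M_t\,d\mu=1$, we have
\[
\int\tr h(M_t)\,d\mu=\tr\log(\sigma+t)-\int\tr\log(G+t)\,d\mu=-\frac d{dt}\Ent_\mu(G+t).
\]
Moreover, $\Ent_\mu(G+t)=O(1/t)$ as $t\to\infty$. Hence
\begin{equation}\label{res}
\Ent_\mu G=\int_0^\infty\!\!\int\tr h(M_t)\,d\mu\,dt .
\end{equation}
For $b>1$, let $N(t,b)$ be the number of eigenvalues of $M_t$ that exceed $b$. By Sylvester's law of inertia, it equals the number of eigenvalues of $G-b\sigma$ that exceed $(b-1)t$. Therefore
\begin{equation}\label{count}
\int_0^\infty N(t,b)\,dt=\frac{\tr(G-b\sigma)_+}{b-1}.
\end{equation}

(a) Replacing $F$ by $F+\eps$ does not increase $R(u)$, so we may assume that $F$ is uniformly positive definite. Take $G=F$. Since $h'(b)=(b-1)/b$, formula \eqref{count} shows that the eigenvalues of $M_t$ above $1$ contribute exactly $\int_1^\infty R(u)\,du/u$ to \eqref{res}. For the other eigenvalues, note that $M_t\geq t(\sigma+t)^{-1}$ and that $h$ decreases on $(0,1]$. Their contribution is thus at most $\int_0^\infty\tr h(t(\sigma+t)^{-1})\,dt$. This equals $\tr\sigma$, because $h(t/(s+t))$ is the $t$-derivative of $t\log(1+s/t)$.

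(b) First we pass to a function bounded from below by $\sigma/2$. Put $F_s=(1-s)\sigma+sF$ and $\psi(s)=\Ent_\mu F_s$. Then
\[
\psi(0)=\psi'(0)=0,\qquad \psi''(s)=\int\gamma_{F_s}(F-\sigma)\,d\mu .
\]
Since $F_s/(1-s)$ increases with $s$, the function $(1-s)\psi''(s)$ is nonincreasing. Consequently,
\begin{equation}\label{half}
\psi(1)=\int_0^1(1-s)\psi''\,ds\leq4\int_0^{1/4}(1-s)\psi''\,ds
\leq12\int_0^{1/2}\Bigl(\frac12-s\Bigr)\psi''\,ds=12\,\psi(1/2).
\end{equation}
From now on $G=F_{1/2}$, so that $M_t\geq1/2$.

Fix a smooth function $\vartheta$ with $0\leq\vartheta'\leq1$, equal to $b$ for $b\leq2$ and constant for $b\geq4$. Put $S_t=\vartheta(M_t)$ and $Z_t=M_t-S_t$, so that $0\leq Z_t\leq(M_t-2)_+$. We have $h'\leq1$, and $h(b)\leq(b-1)^2$ for $b\geq1/2$. Thus
\[
\tr h(M_t)\leq\|S_t-1\|^2+\tr Z_t .
\]
The matrix $\bar Z_t=\int Z_t\,d\mu=1-\int S_t\,d\mu$ lies between $0$ and $1$, so $\|\bar Z_t\|^2\leq\tr\bar Z_t$. It follows that
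\begin{equation}\label{split}
\int\tr h(M_t)\,d\mu\leq\Var_\mu S_t+2\int\tr(M_t-2)_+\,d\mu .
\end{equation}

Since $b\vartheta'(b)\leq4$,
\[
|\vartheta(b)-\vartheta(b')|\leq4|\log b-\log b'|\leq\frac{4|b-b'|}{\sqrt{bb'}} .
\]
By \eqref{DK}, this gives $\|D\vartheta(M)[Y]\|^2\leq16\tr[(M^{-1}Y)^2]$. Keep $\sigma$ fixed and regard $S_t$ as a function of the value $P$ of $F$. Then
\begin{equation}\label{lip1}
\int_0^\infty\|DS_t(P)[X]\|^2\,dt\leq16\,\gamma_{(P+\sigma)/2}(X/2)\leq8\,\gamma_P(X).
\end{equation}
Hence $\int_0^\infty\Var_\mu S_t\,dt\leq8c_P\,\cI(F)$. Next, by \eqref{count} and the substitution $u=2b-1$,
\[
2\int_0^\infty\!\!\int\tr(M_t-2)_+\,d\mu\,dt=\int_3^\infty\frac{R(u)}{u-1}\,du\leq\frac32\int_3^\infty R(u)\,\frac{du}u .
\]
It remains to combine these two bounds with \eqref{res}, \eqref{half}, and \eqref{split}.
\end{proof}

\section{Spectral trimmed regions on $\R^d$ and associated bounds for the entropy}\label{s2}

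We do not assume that $\cE$ is closable. Let $\bar\cE$ be its lower semicontinuous envelope on $L_2(\mu)$:
\[
\bar\cE(f)=\inf\Bigl\{\liminf_{j\to\infty}\cE(f_j):\ f_j\in\cA,\ f_j\to f\text{ in }L_2(\mu)\Bigr\}.
\]
This is a closed, densely defined quadratic form (see \cite{DM}, Chapters 11 and 12). It is the closure of $\cE$ whenever the closure exists. Denote by $L$ the corresponding nonnegative self-adjoint operator and by $0=\lambda_0\leq\lambda_1\leq\cdots$ its min--max values, with $\lambda_k=\infty$ for $k\geq\dim L_2(\mu)$. The optimal Poincar\'e constant on $\cA$ is $1/\lambda_1$, and linearizing \eqref{LSI} gives $\lambda_1\geq1/c$.

We will need the following observation:
\begin{equation}\label{test}
\text{if $\lambda_k<\lambda$, there exist $f_0,\dots,f_k\in\cA$, orthonormal in $L_2(\mu)$, with $\cE(f_j)<\lambda$.}
\end{equation}
Indeed, take $k+1$ orthonormal functions with $\bar\cE<\lambda$ and approximate them as in the definition of $\bar\cE$. The Gram matrices of the approximations tend to the identity, so orthonormalization changes their energies by $o(1)$.

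Define
\[
\Theta=\sup_{k\geq1}\frac{\log(k+1)}{\lambda_k}.
\]
If $\Theta<\infty$, then $L_2(\mu)$ has an orthonormal basis of real eigenfunctions $\varphi_0=1,\varphi_1,\dots$ of $L$. Fix any such basis and put
\[
\tau(x)=\log\sum_{k\geq0}\frac{\varphi_k^2(x)}{(k+1)^2},\qquad D_s=\{x:\tau(x)\leq s\},\qquad Q_s=\R^d\setminus D_s,\qquad s\geq0 .
\]
Then $\tau\geq0$ and $\int e^\tau d\mu\leq\pi^2/6$. We call the sets $D_s$ the \emph{spectral trimmed regions}. As in \cite{KT}, $\tau(x)$ is the time at which the regions absorb the point $x$. Let $B$ be the least constant in the Hardy inequality
\begin{equation}\label{hardy}
\int_0^\infty\!\!\int_{Q_s}f^2\,d\mu\,ds=\int\tau f^2\,d\mu\leq B\,\cE(f),\qquad f\in\cA,\quad\int f\,d\mu=0 .
\end{equation}
If $\Theta=\infty$, we put $B=\infty$. Sublevel sets of sums of squares of orthonormal functions are used in data analysis \cite{LP}. The derivation of scalar inequalities from eigenvalue growth and eigenfunction tails is familiar from the work of Wang \cite{Wa}.

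\begin{thm}\label{t2}
Let $d\geq1$ and $\Theta<\infty$. Then, for every Hermitian matrix-valued $v\in\cA$,
\begin{equation}\label{gross}
\Ent_\mu v^2\leq6(\Theta+B)\,\cE(v)+2\int\|v\|^2\,d\mu .
\end{equation}
Furthermore,
\begin{equation}\label{consts}
c\leq6\Theta+3B,\qquad c_*\leq332\,\Theta+54B,\qquad B\leq\frac52\,c .
\end{equation}
\end{thm}

\begin{proof}
The main step is an estimate of the integrals in Theorem~\ref{t1}.

\begin{lem}\label{l1}
If $F=v^2$ with Hermitian $v\in\cA$, then
\[
\int_2^\infty R(u)\,\frac{du}u\leq6(\Theta+B)\,\cE(v).
\]
\end{lem}

\begin{proof}
Expand $v=\sum_k\varphi_kA_k$ with Hermitian $A_k$. By Parseval's identity, $\sum_kA_k^2=\sigma$. Put $v_N=\sum_{k\leq N}\varphi_kA_k$. Applying the Cauchy inequality to $v_N\xi$ for a vector $\xi$, we get $v_N^2\leq(\sum_{k\leq N}\varphi_k^2)\,\sigma$. Since $F\leq2v_N^2+2(v-v_N)^2$, it follows that
\begin{equation}\label{dom}
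\tr(F-u\sigma)_+\leq2\|v-v_N\|^2\qquad\text{whenever}\quad u\geq2\sum_{k\leq N}\varphi_k^2 .
\end{equation}

Let $u=2e^{3s}$ with $s\geq0$. On $D_s$ we use \eqref{dom} with $N+1=\lfloor e^s\rfloor$. This is allowed because there
\[
\sum_{k\leq N}\varphi_k^2\leq(N+1)^2e^\tau\leq e^{3s}.
\]
On $Q_s$ we use \eqref{dom} with $N=0$. We obtain
\[
R(2e^{3s})\leq2\sum_{k:\,k+1>e^s}\|A_k\|^2+2\int_{Q_s}\|v-A_0\|^2\,d\mu .
\]
Since $du/u=3\,ds$, integration gives
\[
\int_2^\infty R(u)\,\frac{du}u\leq6\sum_k\log(k+1)\,\|A_k\|^2+6\int\tau\,\|v-A_0\|^2\,d\mu .
\]
The sum is at most $\Theta\sum_k\lambda_k\|A_k\|^2=\Theta\,\bar\cE(v)\leq\Theta\,\cE(v)$. The integral is at most $B\,\cE(v)$, by \eqref{hardy} applied to each coordinate of $v-A_0$.
\end{proof}

We return to the theorem. Since $R(u)\leq\tr\sigma=\int\|v\|^2d\mu$ and $1+\log2<2$, Theorem~\ref{t1}(a) and Lemma~\ref{l1} yield \eqref{gross}.

For a scalar $f$ with mean $\bar f$, the Rothaus lemma (see \cite{BGL}, Section 5.1) states that $\Ent_\mu f^2\leq\Ent_\mu(f-\bar f)^2+2\Var_\mu f$. Applying \eqref{gross} to $f-\bar f$, we get
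\[
\Ent_\mu f^2\leq\bigl(6(\Theta+B)+4/\lambda_1\bigr)\cE(f).
\]
Because $1/\lambda_1\leq\Theta/\log2$, this proves the first bound in \eqref{consts}.

The inequality $4(\sqrt p-\sqrt q)^2\leq(p-q)(\log p-\log q)$ and \eqref{DK} give
\begin{equation}\label{lip2}
\bigl\|D\sqrt{\,\cdot\,}\,(P)[X]\bigr\|^2\leq\frac14\,\gamma_P(X).
\end{equation}
Thus $\cE(F^{1/2})\leq\cI(F)/4$. By Theorem~\ref{t1}(b) and Lemma~\ref{l1} with $v=F^{1/2}$,
\[
\Ent_\mu F\leq\Bigl(\frac{96\,\Theta}{\log2}+27(\Theta+B)\Bigr)\cI(F)\leq(166\,\Theta+27B)\,\cI(F).
\]
This is the second bound.

Finally, recall the entropy inequality
\begin{equation}\label{entropy}
\int gf^2\,d\mu\leq\Ent_\mu f^2+\Bigl(\int f^2\,d\mu\Bigr)\log\int e^g\,d\mu .
\end{equation}
Take $g=\tau$ and a centered $f\in\cA$. Since $\log(\pi^2/6)<1/2$ and $\int f^2d\mu\leq c\,\cE(f)$, we get $B\leq2c+c/2$.
\end{proof}

Logarithmic growth of the eigenvalues is necessary for an inequality such as \eqref{gross}. To see this, take $\Phi=(f_0,\dots,f_k)^\top$ from \eqref{test}, put $m=k+1$, and let
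\begin{equation}\label{dil}
v=\begin{pmatrix}0&\Phi^\top\\ \Phi&0\end{pmatrix},\qquad\text{so that}\qquad
v^2=\begin{pmatrix}\|\Phi\|^2&0\\0&\Phi\Phi^\top\end{pmatrix}.
\end{equation}
The mean of $\Phi\Phi^\top$ is the identity. Hence, by Jensen's inequality,
\begin{equation}\label{mlogm}
\Ent_\mu v^2\geq\int\|\Phi\|^2\log\|\Phi\|^2\,d\mu\geq m\log m .
\end{equation}
On the other hand, $\cE(v)\leq2m\lambda$ and $\int\|v\|^2d\mu=2m$. So a bound $\Ent_\mu v^2\leq\alpha\cE(v)+\beta\int\|v\|^2d\mu$ for all sizes forces $\log(k+1)\leq2\alpha\lambda_k+2\beta$. For comparison, the inequalities of this form proved in \cite{CH} for Bernoulli and Gaussian measures have a defect logarithmic in the size of the matrices.

\section{Weighted log-Sobolev inequalities on the plane}\label{s3}

We now show that on the plane the assumption of Theorem~\ref{t2} follows from \eqref{LSI}.

\begin{thm}\label{t3}
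Let $\mu$ be a probability measure on $\R^2$, and let $W$ be a weight with $\|W\|^2$ locally $\mu$-integrable. Then $\Theta\leq Cc$. Consequently,
\[
C^{-1}(\Theta+B)\leq c\leq c_*\leq C(\Theta+B).
\]
In particular, if \eqref{LSI} holds, then $L$ has discrete spectrum, and
\[
\Ent_\mu F\leq Cc\,\cI(F),\qquad \Ent_\mu v^2\leq Cc\,\cE(v)+2\int\|v\|^2\,d\mu
\]
for all positive definite $F\in\cA$ and all Hermitian $v\in\cA$, of any size.
\end{thm}

The case $d=1$ is included, since $\mu$ may be carried by a line. The proof adapts the method by which Lee, Oveis Gharan, and Trevisan \cite{LOT} turn eigenfunctions of a graph into functions with disjoint supports. Their results were related to hypercontractive bounds by Miclo \cite{Mi}. Planarity enters only through the following theorem of Klein, Plotkin, and Rao \cite{KPR,Rao}; see \cite{LOT} for this formulation.

\medskip
\noindent\textbf{Partition theorem.}
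\emph{For every $h$ there exists $\kappa_h\geq1$ with the following property. Consider a finite connected graph without a $K_h$ minor, with positive edge lengths and the shortest-path metric. For every $\Delta>0$, there is a random partition of its vertices into sets of diameter at most $\Delta$ such that, for each vertex $x$, the closed ball of radius $\Delta/\kappa_h$ about $x$ lies in a single part with probability at least $1/2$.}
\medskip

We call $x$ \emph{padded} when this event occurs. Planar graphs have no $K_5$ minor. Put $K=64\kappa_5$. We need the following smooth version of the theorem.

\begin{lem}\label{l2}
Let $\omega:\R^2\to\R^N$ belong to $\cA$, and let $\nu$ be a finite Borel measure on $\R^2$. There exists a map $\Pi:\R^2\to\R^3$ in $\cA$ such that, for every $\eps>0$, one can find finitely many $\eta_j\in\cA$ with values in $[0,1]$ and the following properties:
\begin{itemize}
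\item[\rm(i)] the sets $\{\eta_j>0\}$ are disjoint, and the image of each under $\omega$ has diameter at most $1$;
\item[\rm(ii)] $\sum_j\int\eta_j^2\,d\nu\geq\nu(\R^2)/2$;
\item[\rm(iii)] $\sum_j(\partial_\xi\eta_j)^2\leq K^2\bigl(\|\partial_\xi\omega\|^2+\eps^2\|\partial_\xi\Pi\|^2\bigr)$ at every point, for every $\xi\in\R^2$.
\end{itemize}
\end{lem}

\begin{proof}
Choose an open disc $U$ such that $\omega$ is constant outside a compact subset of $U$. Let $\Pi$ be a smooth map onto the unit sphere $S^2$ that sends $\R^2\setminus U$ to the north pole and maps $U$ diffeomorphically onto the rest of $S^2$. Then $\omega=\tilde\omega\circ\Pi$ with $\tilde\omega$ smooth on $S^2$. Equip $S^2$ with the Riemannian metric
\[
\|\zeta\|_\eps^2=\|d\tilde\omega(\zeta)\|^2+\eps^2\|\zeta\|^2,
\]
and let $\delta$ be its distance. Then $\|\tilde\omega(p)-\tilde\omega(q)\|\leq\delta(p,q)$.

Put $r=1/(4\kappa_5)$ and take a finite $(r/8)$-net $Y$ in $(S^2,\delta)$. Join each two distinct points $p,q\in Y$ by a path of Riemannian length at most $2\delta(p,q)$ that consists of finitely many arcs of great circles. Subdivide the union of these paths at all endpoints and crossing points of the arcs. The result is a finite connected planar graph. With the Riemannian edge lengths, its metric on $Y$ lies between $\delta$ and $2\delta$.

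Transfer $\nu$ to $Y$ by $\Pi$ followed by a Borel nearest-point map, and apply the partition theorem with $\Delta=1/2$. By averaging, there is a partition whose padded points carry at least half of the mass. Let $Y_j$ be the set of padded points of $Y$ in the $j$th part; we discard the empty sets. Each $Y_j$ has $\delta$-diameter at most $1/2$. Since $2r=\Delta/\kappa_5$, different sets $Y_j$ are at $\delta$-distance greater than $r$.

On a compact Riemannian manifold, a $1$-Lipschitz function is a uniform limit of smooth $2$-Lipschitz functions \cite{GW}. Choose a smooth $2$-Lipschitz $\delta_j$ with $|\delta_j-\delta(\cdot,Y_j)|\leq r/16$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,3r/16]$ and to $0$ on $[7r/16,\infty)$, with $|\chi'|\leq8/r$. Put $\eta_j=\chi\circ\delta_j\circ\Pi$.

If $\eta_j(x)>0$, then $\delta(\Pi(x),Y_j)<r/2$, which gives (i). If $\delta(\Pi(x),Y_j)\leq r/8$, then $\eta_j(x)=1$, which gives (ii). The gradient of $\eta_j$ vanishes wherever $\eta_j$ does, so at each point at most one term in (iii) is nonzero. The function $\chi\circ\delta_j$ is Lipschitz with constant $16/r=K$, and (iii) follows.
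\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We may assume that $c<\infty$. Fix $k\geq1$ with $\lambda_k<\infty$, take $\lambda>\lambda_k$, and put $m=k+1$. With $f_0,\dots,f_k$ from \eqref{test}, define
\[
\Psi=(f_0,\dots,f_k,1),\qquad\rho=\|\Psi\|,\qquad\omega=\Psi/\rho .
\]
The last coordinate ensures that $\rho\geq1$, so $\rho$ and $\omega$ belong to $\cA$. We have
\[
\int\rho^2\,d\mu=m+1,\qquad\cE(\Psi)\leq m\lambda,\qquad
\|\partial_\xi\Psi\|^2=(\partial_\xi\rho)^2+\rho^2\|\partial_\xi\omega\|^2 .
\]
By orthonormality and the triangle inequality, $\int\langle\Psi,e\rangle^2d\mu\leq2$ for every unit vector $e\in\R^{m+1}$.

Apply Lemma~\ref{l2} with $\nu=\rho^2\mu$. Put $g_j=\rho\eta_j$, $a_j=\int g_j^2\,d\mu$, and $a=\sum_ja_j$, and omit the indices with $a_j=0$. By (ii), $a\geq m/2$.

Each $a_j$ is bounded by an absolute constant. Indeed, let $e$ be a value of $\omega$ on $\{\eta_j>0\}$. By (i), $\langle\omega,e\rangle\geq1/2$ on this set, and so
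\[
a_j\leq4\int\langle\Psi,e\rangle^2\,d\mu\leq8 .
\]
The numbers $\mu_j=\mu\{\eta_j>0\}$ have sum at most $1$. By Jensen's inequality, $\Ent_\mu g_j^2\geq a_j\log(1/\mu_j)$. The log-sum inequality now gives
\begin{equation}\label{lower}
\sum_j\Ent_\mu g_j^2\geq\sum_ja_j\log\frac{a_j}{\mu_j}-\sum_ja_j\log a_j\geq a\log\frac a8 .
\end{equation}

On the other hand, (i) and (iii) imply
\[
\sum_j(\partial_\xi g_j)^2\leq2(\partial_\xi\rho)^2+2\rho^2\sum_j(\partial_\xi\eta_j)^2
\leq2K^2\|\partial_\xi\Psi\|^2+2K^2\eps^2\rho^2\|\partial_\xi\Pi\|^2 .
\]
Take for $\xi$ the rows of $W(x)$, sum, and integrate. The function $\rho$ is bounded, and $\cE(\Pi)$ is finite and does not depend on $\eps$. Thus
\begin{equation}\label{upper}
\sum_j\cE(g_j)\leq2K^2m\lambda+O(\eps^2).
\end{equation}

Apply \eqref{LSI} to each $g_j$, use \eqref{lower} and \eqref{upper}, and divide by $a\geq m/2$. Letting $\eps\to0$ and $\lambda\downarrow\lambda_k$, we get $\log(m/16)\leq8K^2c\lambda_k$. Since $c\lambda_k\geq1$ and $\log16<3$,
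\[
\log(k+1)\leq(8K^2+3)\,c\lambda_k .
\]
This proves that $\Theta\leq Cc$. The remaining assertions follow from Theorem~\ref{t2}.
\end{proof}

The same argument applies to Markov chains. By a \emph{network} we mean a finite connected graph on a set $X$ with at least two points, together with a positive probability measure $\pi$ on $X$ and positive edge weights $w_{xy}=w_{yx}$. It describes the reversible chain with jump rates $w_{xy}/\pi(x)$. Summing over the edges, put
\begin{align*}
\cE(f)&=\sum w_{xy}\bigl(f(x)-f(y)\bigr)^2,\\
\cI(F)&=\sum w_{xy}\tr\bigl[(F(x)-F(y))(\log F(x)-\log F(y))\bigr].
\end{align*}
Define $c$, $c_*$, $\Theta$, and $B$ as before, with $\cA$ the class of all functions on $X$. In this setting, \eqref{CLSI} is known as the complete \emph{modified} log-Sobolev inequality, and $c\leq c_*$ need not hold.

\begin{thm}\label{t4}
For every $h$ there exists $C_h$ such that, for each network without a $K_h$ minor,
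\[
c_*\leq C_h\,c,\qquad C_h^{-1}(\Theta+B)\leq c\leq6\Theta+3B .
\]
\end{thm}

\begin{proof}
In Theorems~\ref{t1} and \ref{t2}, the chain rule was used only to pass from \eqref{lip1} and \eqref{lip2} to
\[
\int_0^\infty\cE(S_t)\,dt\leq8\,\cI(F),\qquad\cE(F^{1/2})\leq\frac14\,\cI(F).
\]
On a network, these bounds follow by integrating \eqref{lip1} and \eqref{lip2} along the segment between $P=F(x)$ and $P'=F(y)$, because
\begin{equation}\label{segment}
\int_0^1\gamma_{P+s(P'-P)}(P'-P)\,ds=\tr\bigl[(P'-P)(\log P'-\log P)\bigr].
\end{equation}
So \eqref{consts} holds for every network, and it remains to bound $\Theta$.

Define $\Psi$, $\rho$, and $\omega$ as above, and give the edge $xy$ the length $\|\omega(x)-\omega(y)\|+\eps$. By the partition theorem with $\Delta=1$, there is a partition $\{X_j\}$ whose padded vertices carry at least half of the measure $\rho^2\pi$. Put
\[
\eta_j(x)=\min\{1,\kappa_h\dist(x,X\setminus X_j)\},\qquad \dist(x,\varnothing)=\infty .
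\]
Properties (i) and (ii) of Lemma~\ref{l2} hold, and hence so does \eqref{lower}. Along an edge $xy$, at most two coordinates of $\eta=(\eta_j)$ change. Therefore
\[
\|\eta(x)-\eta(y)\|^2\leq4\kappa_h^2\bigl(\|\omega(x)-\omega(y)\|^2+\eps^2\bigr).
\]
Label the endpoints so that $\rho(x)\leq\rho(y)$. Then
\begin{align*}
\|\rho(x)\eta(x)-\rho(y)\eta(y)\|^2&\leq2(\rho(x)-\rho(y))^2+2\rho^2(x)\|\eta(x)-\eta(y)\|^2,\\
\|\Psi(x)-\Psi(y)\|^2&=(\rho(x)-\rho(y))^2+\rho(x)\rho(y)\|\omega(x)-\omega(y)\|^2 .
\end{align*}
This gives \eqref{upper} with $2\kappa_h$ in place of $K$, and the proof ends as before.
\end{proof}

For these chains, Theorem~\ref{t4} removes the factor $\log\log(1/\min\pi)$ from the comparison in \cite{GJLL}. It also shows that the log-Sobolev constant of a planar network is determined, up to an absolute factor, by two symmetric eigenvalue problems of size at most $|X|$.

\section{Dimension three and higher}\label{s4}

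Every finite graph can be drawn in $\R^3$ without crossings, and this destroys the criterion. The examples below also serve for $d>3$, by placing them in a subspace.

\begin{prop}\label{p1}
{\rm(a)} For every network with constants $c^X$ and $c_*^X$, there exists a pair $(\mu,W)$ on $\R^3$ with $c\leq2c^X$ and $c_*\geq c_*^X/4$.

{\rm(b)} There exist pairs $(\mu,W)$ on $\R^3$ with $c\leq2$ and with $\Theta$ arbitrarily large. No constants $\alpha,\beta$ make the inequality $\Ent_\mu v^2\leq\alpha\cE(v)+\beta\int\|v\|^2d\mu$ true for all these pairs and all Hermitian $v\in\cA$.
\end{prop}

\begin{proof}
(a) We mark the forms of the network by the index $X$. Place its vertices in $\R^3$ in general position and draw its $N$ edges as segments. Let $\nu$ be the average of the uniform distributions on these segments, and put $\mu=(1-\eps)\pi+\eps\nu$ with $0<\eps\leq1/2$. On the open segment from $x$ to $y$, let the first row of $W$ be $(Nw_{xy}/\eps)^{1/2}(y-x)$ and the other rows be zero. Elsewhere put $W=0$. Then, for any $\eps$,
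\[
\cE(f)=\sum w_{xy}\int_0^1\Bigl(\frac d{ds}f\bigl(x+s(y-x)\bigr)\Bigr)^2ds\geq\cE_X(f).
\]

Put $\phi(z,t)=z\log(z/t)-z+t$. For every $t>0$, we have $\Ent_\mu f^2\leq\int\phi(f^2,t)\,d\mu$. Take $t=\int f^2d\pi+c^X\cE(f)$; the case $t=0$ is trivial. Since $\phi(z,t)\leq t-z$ for $z\leq t$,
\[
\int\phi(f^2,t)\,d\pi=\Ent_\pi f^2+\phi\Bigl(\int f^2d\pi,\,t\Bigr)\leq3c^X\cE(f).
\]
The oscillation of $f$ on the union of the segments is at most a constant times $\cE(f)^{1/2}$. So on this union
\[
\bigl||f|-\sqrt t\bigr|\leq K_1\bigl(c^X\cE(f)\bigr)^{1/2}\leq K_1\sqrt t,
\]
where $K_1$ depends only on the network. It follows that there
\[
\phi(f^2,t)\leq(f^2-t)^2/t\leq K_1^2(2+K_1)^2c^X\cE(f).
\]
For small $\eps$ we conclude that $\Ent_\mu f^2\leq4c^X\cE(f)$, that is, $c\leq2c^X$.

Fix a smooth $\theta:[0,1]\to[0,1]$ with $0\leq\theta'\leq2$, equal to $0$ near $0$ and to $1$ near $1$. Extend a function $F$ from $X$ to each edge by the formula $(1-\theta(s))F(x)+\theta(s)F(y)$. The extension is constant near each vertex. Hence a partition of unity extends it further to an element of $\cA$, preserving positive definiteness if $F$ has this property. By \eqref{segment} and the concavity of the entropy in the measure,
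\begin{equation}\label{ext}
\cE(F)\leq2\,\cE_X(F),\qquad\cI(F)\leq2\,\cI_X(F),\qquad\Ent_\mu F\geq\frac12\Ent_\pi F .
\end{equation}
The last two inequalities give $c_*^X\leq4c_*$.

(b) Take the cube $X=\{-1,1\}^m$ with uniform $\pi$ and $w_{xy}=2^{-m-1}$. By Gross's two-point inequality and tensorization (see \cite{BGL}), $c^X=1$, and so $c\leq2$. Let $v$ be the matrix \eqref{dil} built from the $m$ coordinate functions of the cube, extended as above. The last inequality in \eqref{ext} holds for any positive semidefinite function, in particular for $v^2$. Together with \eqref{mlogm}, applied to $\pi$, this gives
\[
\Ent_\mu v^2\geq\frac m2\log m,\qquad\cE(v)\leq4m,\qquad\int\|v\|^2\,d\mu\leq2m .
\]
Letting $m\to\infty$ proves the second assertion. If $\Theta<\infty$, then $B\leq5$ by \eqref{consts}, and \eqref{gross} gives $\Theta+B\geq(\log m-8)/48$. This proves the first.
\end{proof}

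By part (a), a bound $c_*\leq Cc$ for all pairs on $\R^3$ would give the same bound for every finite reversible Markov chain. We leave this question open. For measures with a regular density, however, Theorem~\ref{t2} loses only a logarithm, and no convexity is needed.

\begin{thm}\label{t5}
Let $\mu=e^{-V}dx$ be a probability measure on $\R^d$, where $V:\R^d\to\R$ is locally Lipschitz. Let $W$ be the identity, assume that $c<\infty$, and denote by $x_0$ the mean of $\mu$. Suppose that, for some $A\geq1$,
\[
\sqrt c\,\|\nabla V(x)\|\leq\exp\Bigl(A\Bigl(1+\frac{\|x-x_0\|}{\sqrt c}\Bigr)\Bigr)\qquad\text{for a.a. }x .
\]
Then $c_*\leq Cc\log(2Ad)$.
\end{thm}

\begin{proof}
After a translation and a dilation, $x_0=0$ and $c=1$. The form $\cE$ is now closable, and $T_s=e^{-sL}$ is a symmetric Markov semigroup. We use two classical consequences of \eqref{LSI} (see \cite{BGL}, Chapter 5):
\begin{equation}\label{classical}
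\mu\{\|x\|>\sqrt d+r\}\leq e^{-r^2/2},\qquad\|T_sg\|_{L_2(\mu)}\leq\|g\|_{L_{1+e^{-2s}}(\mu)} .
\end{equation}

First we count the eigenvalues roughly. Fix $\lambda\geq1$, put $J=[-6\sqrt{d\lambda},6\sqrt{d\lambda}]^d$, and let $\Lambda=\exp(7Ad\sqrt\lambda)$. Then $\|\nabla V\|\leq\Lambda$ a.e.\ on $J$. Split $J$ into equal cubes of side at most $\ell=1/(\Lambda\sqrt{d\lambda})$. Their number can be taken to be at most
\[
(18d\lambda\Lambda)^d\leq\exp(b\sqrt\lambda),\qquad b=10Ad^2 .
\]
Suppose that $\int f^2d\mu=1$, that $\bar\cE(f)\leq\lambda$, and that $f$ has zero $\mu$-mean on each small cube. The oscillation of $V$ on such a cube is at most $1$. The Poincar\'e inequality for the Lebesgue measure on a cube therefore gives
\[
\int_Jf^2\,d\mu\leq\frac{e\ell^2\lambda}{\pi^2}<\frac13 .
\]
By \eqref{classical}, $\mu(\R^d\setminus J)\leq e^{-25\lambda/2}$. Applying \eqref{entropy} with $g=(25\lambda/2)1_{\R^d\setminus J}$, we get
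\[
\int_{\R^d\setminus J}f^2\,d\mu\leq\frac{2(2\lambda+\log2)}{25\lambda}<\frac14 .
\]
These two bounds contradict $\int f^2d\mu=1$. Thus an element of the spectral subspace of $L$ for $[0,\lambda]$ is determined by its means on the small cubes, and this subspace has dimension at most $\exp(b\sqrt\lambda)$. In particular, the spectrum is discrete. Since $\lambda_1\geq1$, we have $k+1\leq\exp((b^2+\lambda_k)/2)$ for all $k$, and hence
\[
\sum_ke^{-\lambda_k}\leq e^{b^2}\sum_k(k+1)^{-2}\leq e^{b^2+1}.
\]

We improve this bound by hypercontractivity, as is done for finite chains in \cite{DSC}. The operator $T_{1/2}$ is Hilbert--Schmidt. Its kernel $p_x(\cdot)$ is a probability density with respect to $\mu$ for a.a.\ $x$, and $\int\|p_x\|_2^2\,\mu(dx)\leq e^{b^2+1}$. Choose $s$ so that $\eps=e^{-2s}$ equals $1/(2b^2+2)$, and put $\theta=2\eps/(1+\eps)$. By \eqref{classical} and H\"older's inequality,
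\[
\|T_sp_x\|_2\leq\|p_x\|_{1+\eps}\leq\|p_x\|_2^\theta .
\]
The function $T_sp_x$ is the kernel of $T_{s+1/2}$. So Jensen's inequality yields
\[
\sum_ke^{-(2s+1)\lambda_k}=\int\|T_sp_x\|_2^2\,\mu(dx)\leq e^{\theta(b^2+1)}\leq e .
\]
Therefore $\log(k+1)\leq1+(2s+1)\lambda_k\leq(2s+2)\lambda_k$ for $k\geq1$. This means that
\[
\Theta\leq2+\log(2b^2+2)\leq C\log(2Ad).
\]
By \eqref{consts}, $c_*\leq332\,\Theta+135$, which proves the theorem.
\end{proof}

\end{document}
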